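\documentclass{elsarticle}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\q}{\mathbf q}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathbb K}
\begin{document}

\title{Attracting Cycles of the Power Method for Regular Simplex Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The only robust eigenvectors of a regular simplex tensor are its frame vectors. This suggests that the tensor power method recovers a frame vector from almost every start. We prove that it does not, in any odd order. For each odd $m\ge3$ and all large $n$, the iteration for the order-$m$ tensor generated by $n$ simplex vertices has at least $(3-o(1))^n$ attracting cycles, none of which contains an eigenvector. The number of different periods tends to infinity with $n$. In even order there are no cycles. We also show that the set of failing starts, although it has interior points, has exponentially small measure. The proof reduces the iteration to four weighted clusters and uses a cluster of small mass to stabilize the chaotic motion of the other three.
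\end{abstract}

\maketitle

\section{Introduction}

The power method is the basic algorithm for computing eigenvectors of a symmetric tensor. Its attracting fixed points are called robust eigenvectors. For orthogonally decomposable (odeco) tensors, two facts make it a decomposition algorithm \cite{AGHKT}. The robust eigenvectors are the generators, and almost every start converges to one of them.

Most tensors are not odeco. The regular simplex tensor, generated by $n$ equiangular vectors in dimension $n-1$, is the simplest overcomplete test case. Muller, Robeva and Usevich \cite{MRU} proved that its frame vectors are robust, except in a few small cases. Their experiments showed no other limits, and they conjectured that there are no other robust eigenvectors. Czapli\'nski, Raasch and Steinberg \cite{CRS} described all real eigenpairs and settled robustness in the plane. Wang \cite{Wang} moved the problem to a hyperplane of $\mathbb R^n$, where the objective is separable, and studied its local maxima. Wang, Geng and Zhang \cite{WGZ} derived the conjecture from this analysis.

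These works concern the first of the two facts. The second was proved in \cite[Theorem 4.6]{MRU} for $n=3$ and even order at least six. In odd order the objective need not increase along the iteration, so a classification of fixed points says little about convergence. Tensors on which the power method fails to converge are well known \cite{KR,KM}. To our knowledge, it has been open whether this can happen on an open set for a simplex tensor whose frame vectors are robust.

In this paper we show that it happens in every odd order and every sufficiently large dimension. The attracting cycles are exponentially numerous, while there are only $n$ robust eigenvectors. Thus the second fact does not extend from orthonormal bases to simplex frames, although their coherence $1/(n-1)$ tends to zero.

We start from the coordinates of \cite{Wang}. The reduction to clusters and their splitting multipliers is standard for globally coupled maps \cite{Kaneko}. Our last step is a version of the creation of sinks near homoclinic tangencies \cite{GS,Newhouse}; a source and a dissipative saddle of a surface endomorphism are also used together in \cite{Berger}. Those results allow the map to be perturbed. Here the map is fixed, and only the sizes of the clusters can be chosen.

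Section \ref{sec:back} gives the background and states the results. Section \ref{sec:ref} reformulates the problem in terms of clusters. Sections \ref{sec:three} and \ref{sec:four} treat three and four clusters. Section \ref{sec:future} lists open questions, and the Appendix collects the standard tools.

\section{Background}\label{sec:back}

\subsection{Preliminaries}

Vectors are written in boldface, $\one$ is the all-ones vector, and $\x^p$ is the entrywise power. Let $\mathbf W=[\mathbf w_1,\dots,\mathbf w_n]\in\mathbb R^{(n-1)\times n}$ have unit columns with pairwise inner products $-1/(n-1)$. The regular simplex tensor of order $m$ is $\mathcal S=\sum_i\mathbf w_i^{\circ m}$. The power method iterates the map
\[
\phi(\mathbf v)=\frac{\mathcal S\mathbf v^{m-1}}{\|\mathcal S\mathbf v^{m-1}\|},\qquad
\mathcal S\mathbf v^{m-1}=\sum_{i=1}^n(\mathbf w_i^{\mathrm T}\mathbf v)^{m-1}\mathbf w_i,
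\]
on the unit sphere. The multipliers of a point of period $T$ are the eigenvalues of the derivative of the $T$th iterate.

\begin{definition}
An \emph{attracting cycle} is a periodic orbit of $\phi$, of minimal period at least two, whose multipliers all have modulus less than one.
\end{definition}

For odd $m$ we have $\phi(-\mathbf v)=\phi(\mathbf v)$. Hence such a cycle contains no eigenvector and no pair $\pm\mathbf v$. It attracts an open set of starts, from which the iterates have no limit, even up to sign.

\subsection{Convergence of the power method}

\begin{theorem}\label{thm:main}
Let $m\ge3$ be odd, $0<\varepsilon<1$ and $J\ge1$. There are distinct integers $T_1,\dots,T_J\ge2$ and an $n_0$ with the following property. For every $n\ge n_0$ and every $j$, the power method for $\mathcal S$ has at least $(3-\varepsilon)^n$ attracting cycles of minimal period $T_j$.
\end{theorem}

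The next, much easier, statement explains why random trials are unlikely to find these cycles.

\begin{theorem}\label{thm:small}
Let $m\ge3$ be odd and $\|\mathbf v\|=1$. If $|\mathbf w_i^{\mathrm T}\mathbf v|$ has a unique maximizer $i$, and $(\mathbf w_i^{\mathrm T}\mathbf v)^2\ge8/(n-1)$, then $\phi^t(\mathbf v)\to\mathbf w_i$. A uniformly random $\mathbf v$ satisfies this hypothesis with probability at least $1-Ce^{-cn}$, for absolute constants $C,c>0$.
\end{theorem}

\begin{remark}
For even $m$ the function $\mathcal S\mathbf v^m$ is convex, so it strictly increases under $\phi$ except at fixed points \cite{KR}. Thus attracting cycles occur in high dimension if and only if $m$ is odd. They persist under small perturbations of the tensor, such as small changes in the weights of the generators. We do not obtain an explicit $n_0$.
\end{remark}

From now on $p=m-1\ge2$ is even.

\section{Problem reformulation in terms of clusters}\label{sec:ref}

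As in \cite{Wang}, put $\mathbf u=\sqrt{(n-1)/n}\,\mathbf W^{\mathrm T}\mathbf v$. This is an isometry onto $\one^\perp$. Since $\mathbf W^{\mathrm T}\mathbf W$ is a positive multiple of the projection onto $\one^\perp$, the power method becomes, up to normalization,
\begin{equation}\label{eq:u}
\mathbf u\longmapsto\mathbf u^p-\tfrac1n(\one^{\mathrm T}\mathbf u^p)\one .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Rescale $\mathbf u$ to a vector $\x$ with $x_i=1$. Then $|x_j|<1$ for $j\ne i$, and $\frac1n\sum x_j^2\le1/8$. The iteration reads $x_j\mapsto(x_j^p-c)/(1-c)$, where $c=\frac1n\sum x_j^p$. If $c\le1/5$, the new value lies in $[-1/4,x_j^p]$. By induction, at time $t$ we have $|x_j(t)|\le\max(|x_j(0)|^{2^t},1/4)$ and $c\le1/8+1/16<1/5$. So all $x_j$ with $j\ne i$ eventually lie in $[-1/4,1/4]$. Their differences then shrink by a factor at most $\frac54p4^{1-p}\le5/8$ per step, which gives convergence to $\mathbf w_i$.

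A random $\mathbf u$ is proportional to $\mathbf g-\bar g\one$, where $\mathbf g$ is standard Gaussian with coordinate average $\bar g$. Outside an event of probability $Ce^{-cn}$ we have $|\bar g|\le1$, $\|\mathbf g\|^2\le2n$ and $\max g_i\ge5$. Then $\max u_i^2\ge8/n$. The maximizer is almost surely unique.
\end{proof}

Equal coordinates stay equal under \eqref{eq:u}, and we call a group of them a \emph{cluster}. Let $\q\in\mathbb R^k$ be a positive vector of \emph{masses} with sum one. On the hyperplane $\q^{\mathrm T}\x=0$ define
\[
\Phi_\q(\x)=\x^p-(\q^{\mathrm T}\x^p)\one .
\]
A \emph{configuration} is a nonconstant vector of $\mathbb R^k$ modulo translations by $\one$ and positive scalings. Configurations form a sphere of dimension $k-2$. The map $\Phi_\q$ acts on it through centered representatives, wherever its value is nonzero.

\begin{definition}
Consider a configuration of period $T$. Choose centered representatives $\x^{(t)}$ of its orbit, with $\x^{(T)}=\x^{(0)}$ and $\Phi_\q(\x^{(t)})=\sigma_t\x^{(t+1)}$, $\sigma_t>0$. The \emph{splitting multipliers} are
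\[
\kappa_i=\prod_{t=0}^{T-1}\frac{p\,(x_i^{(t)})^{p-1}}{\sigma_t},\qquad i=1,\dots,k .
\]
They do not depend on the representatives. The orbit is \emph{stable} if its $k-2$ multipliers and its $k$ splitting multipliers all have modulus less than one.
\end{definition}

Sections \ref{sec:three} and \ref{sec:four} prove the following.

\begin{proposition}\label{prop}
There are positive mass vectors arbitrarily close to $(\frac13,\frac13,\frac13,0)$ that have stable orbits of arbitrarily large minimal period, on which the first three clusters are distinct.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main} from Proposition \ref{prop}]
A stable orbit persists under small changes of $\q$. For all large $n$ it therefore exists for masses $(n_1,\dots,n_4)/n$ with positive integers $n_i$. Repeating the $i$th coordinate $n_i$ times gives a periodic orbit of $\phi$ with the same minimal period.

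The derivative of \eqref{eq:u} is the diagonal matrix with entries $pu_j^{p-1}$, followed by the projection onto $\one^\perp$. It preserves the vectors that are constant on clusters, and these give the two multipliers of the configuration. On zero-sum vectors supported in cluster $i$ it acts as the scalar $px_i^{p-1}$, and these give $\kappa_i$. The subspaces together span $\one^\perp$, so the orbit is an attracting cycle.

Permuting coordinates gives at least $(n_1+n_2+n_3)!/(n_1!n_2!n_3!)$ different points on such cycles. If $\q$ is close enough to $(\frac13,\frac13,\frac13,0)$, this number divided by the period exceeds $(3-\varepsilon)^n$ for large $n$. Apply the argument to $J$ stable orbits with different periods.
\end{proof}

\section{Structure of the iteration with three clusters}\label{sec:three}

Let $\q\in\mathbb R^3$ be close to $(\frac13,\frac13,\frac13)$. Represent each configuration by the centered vector $\x(\theta)$ of unit length in the norm $(\sum q_ix_i^2)^{1/2}$, with $\theta$ the arc length. The circle map $f$ is defined by
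\[
\x(\theta)^p-c(\theta)\one=\sigma(\theta)\x(f(\theta)),\qquad c=\q^{\mathrm T}\x^p,\quad\sigma>0 .
\]
We call the clusters bottom, middle and top according to their order, and write $x_b\le x_{mid}\le x_{top}$.

For equal masses, use the shape coordinate $r=(x_{mid}-x_b)/(x_{top}-x_{mid})$. Up to sign, scale and order, $\x=(-1,-y,1+y)$ with $0\le y\le1$. The shape $r$ and the shape $\hat r$ of the image satisfy
\begin{equation}\label{eq:r}
r^{\pm1}=\frac{1-y}{1+2y},\qquad\hat r=\frac{1-y^p}{(1+y)^p-1}.
\end{equation}

\begin{lemma}\label{lem:basic}
i) $x_{mid}+x_b<0<x_{mid}+x_{top}$. In particular, $f$ is defined everywhere and the middle cluster has the smallest modulus.

ii) $f'<0$, and every point has exactly two preimages, which are antipodal.

iii) $\sigma\le\|\x\|_\infty^{p-1}$, and $|f'|\le\vartheta\,p\|\x\|_\infty^{p-1}/\sigma$ for a constant $\vartheta<1$.
\end{lemma}

\begin{proof}
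i) If $x_{mid}+x_b\ge0$, then $\q^{\mathrm T}\x\ge(1-2q_b)|x_b|>0$, a contradiction. The other inequality is symmetric.

ii) It suffices to treat equal masses, since the map is even and coverings are stable. The Jacobian determinant of $\Phi_\q$ is $\frac{p^2}3\sum_{i<j}(x_ix_j)^{p-1}$, which is negative at $\pm(-1,-y,1+y)$. By \eqref{eq:r}, the image determines $y$ and the order of the moduli. So it determines $\x$ up to sign.

iii) Centering is an orthogonal projection for the weighted norm, which gives the bound on $\sigma$. The derivative of $\Phi_\q$ is self-adjoint on the centered plane, with quadratic form $p\sum q_ix_i^{p-1}v_i^2$. Its norm could equal $p\|\x\|_\infty^{p-1}$ only if two coordinates were equal and of maximal modulus, which i) excludes. Compactness gives $\vartheta$.
\end{proof}

If cluster $i$ is strictly on top at $\theta$, then exactly one preimage has cluster $i$ on top. We denote it by $g(\theta)$. By i), the other two clusters are in opposite orders at $\theta$ and at $g(\theta)$.

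\begin{lemma}\label{lem:base}
There is a segment of masses $\q(\nu)$, $\nu\in\mathbb I$, arbitrarily close to equal masses, with the following properties.

i) $f$ is expanding on a compact set $\K=f^{-1}(\K)$. The iterated preimages of any point of $\K$ are dense in $\K$.

ii) For each $i$ there is an orbit $R_i\subset\K$, of period at most two, that attracts under $g$ every point of $\K$ with cluster $i$ strictly on top.

iii) There is an orbit $O\subset\K$ of odd period $T$, with distinct clusters, such that $-1<\kappa_1<0$ and $|\kappa_2|,|\kappa_3|<1$.

iv) Fix $\rho\in R_1$, and let $\lambda_R$ be the splitting multiplier of cluster $1$ over two steps of $R_1$. Then $\log|\kappa_1|/\log\lambda_R$ is nonconstant on every subinterval of $\mathbb I$.

v) Some backward orbit of $\rho$ converges to $O$ and has $x_1\ne0$ throughout.
\end{lemma}

Note that $\lambda_R\ge p^2$ by Lemma \ref{lem:basic} iii). The periodic orbits are hyperbolic, so they depend analytically on $\nu$. We prove the lemma separately for $m\ge5$ and $m=3$.

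\subsection{The case $m\ge5$}\label{sec:high}

Begin with equal masses. By \eqref{eq:r},
\[
\Big|\frac{d\log r}{dy}\Big|=E:=\frac3{(1-y)(1+2y)},\qquad
-\frac{d\log\hat r}{dy}=P+Q,
\]
where
\[
P=\frac{p(1+y)^{p-1}}{(1+y)^p-1},\qquad Q=\frac{py^{p-1}}{1-y^p}.
\]
For $y\le1/2$ we have $E\le3$ and $P\ge p/(\frac32-(\frac23)^{p-1})>3.3$. Thus $f$ expands the coordinate $\log r$ on the set $\mathbb N=\{1/4\le r\le4\}$. This set consists of six arcs, one for each ordering of the clusters.

For $1/2\le y<1$ we have $\hat r<(1-y)/(1+2y)\le1/4$. Indeed, the first inequality is equivalent to
\[
\sum_{k=1}^{p-1}\Big(\binom pk-3\Big)y^k>1+y^p,
\]
and the terms $k=1,2,p-1$ contribute at least $1/2$, $3/4$ and $y^p$.

So both inverse branches map each arc of $\mathbb N$ into the interior of an arc, and they are contractions. They change the ordering by a transposition and by a $3$-cycle, and these generate all permutations. All of this persists for nearby masses. Hence i) and ii) hold for the Cantor set $\K=\bigcap_tf^{-t}(\mathbb N)$. No coordinate vanishes on $\K$, because for equal masses $y=0$ gives $\hat r=\infty$. This proves v) for any periodic orbit in $\K$.

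We record one more consequence for equal masses. Since $g$ increases $r$ on $(0,1/4]$ and always gives $r<1$, the map $g^2$ attracts the whole open sector $x_1>x_2>x_3$ to a single point of $R_1$. We take this point as $\rho$.

Now let $y$ solve $(1+2y)/(1-y)=(1-y^p)/((1+y)^p-1)$. At $y=1/7$ the left side is $3/2$ and the right side is smaller, so $0<y<1/7$. The configuration $(-1-y,y,1)$ keeps its shape while its clusters rotate: bottom goes to top, top to middle, and middle to bottom. This is our orbit $O$, with $T=3$. The scale factor for this representative is $(1-y^p)/(1+2y)>1/1.3$, and $y(1+y)<1/6$. Therefore
\[
0>\kappa_1=\kappa_2=\kappa_3>-(1.3p)^3\,6^{1-p}>-1 .
\]
This proves iii) near equal masses.

For iv), take $\q(\nu)=\frac13(1,1+\nu,1-\nu)$ with $\nu$ near $0$. Exchanging clusters $2$ and $3$ shows that $\lambda_R$ is even in $\nu$. By analyticity it suffices to show that $\log|\kappa_1|$ has nonzero derivative at $0$.

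Write the states of $O$ in increasing order as $(-a_t,y_t,1)$, $t\in\mathbb Z/3$. At $t=0$ let cluster $1$ be in the middle and cluster $2$ on top. The centering conditions are
\[
(1-\nu)a_0=y_0+1+\nu,\qquad a_1=(1+\nu)y_1+1-\nu,\qquad(1+\nu)a_2=(1-\nu)y_2+1 .
\]
With dots denoting derivatives at $\nu=0$, they give $\dot a_t=\dot y_t+e_t$, where $(e_0,e_1,e_2)=(2+y,\,y-1,\,-1-2y)$. The dynamics is
\[
\frac{a_{t+1}+y_{t+1}}{1-y_{t+1}}=\frac{1-y_t^p}{a_t^p-1}.
\]
Its logarithmic derivative is
\begin{equation}\label{eq:lin}
(P+Q)\dot a_t+E\dot a_{t+1}=Qe_t+\Big(E-\frac1{1+2y}\Big)e_{t+1}.
\end{equation}
Since $\sum e_t=0$, summing gives $\sum\dot a_t=\sum\dot y_t=0$. Hence the product of the scale factors $(1-y_t^p)/(a_{t+1}+y_{t+1})$ has zero derivative.

We have $P\ge1/y>7$, $Q<1$, $E\le3$ and $\max|e_t|=e_0$. So \eqref{eq:lin} gives $\max|\dot a_t|\le e_0(Q+3)/(Q+4)\le\frac45e_0$, and then $\dot y_0\le-\frac15e_0$. Finally,
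\[
\frac{d\log|\kappa_1|}{d\nu}=(p-1)\Big(\frac{\dot y_0}y+\frac{\dot a_1}{1+y}\Big)\le(p-1)\Big(-\frac75+\frac45\Big)e_0<0 .
\]
This proves Lemma \ref{lem:base} for $m\ge5$. \qed

\subsection{The case $m=3$}

For equal masses, $x_j$ is proportional to $\cos(\theta-2\pi j/3)$, and $f(\theta)=-2\theta$. For $\q$ in a small ball around equal masses, $f$ is expanding on the whole circle $\K$. This gives i). Property ii) holds with $R_i$ the fixed point at which cluster $i$ is on top and the other two coincide.

Let $h_\q$ be the conjugacy from $s\mapsto-2s$ to $f$. For fixed $s$, the point $h_\q(s)$ is analytic in $\q$ (see the Appendix). Let $\omega_i(\q)$ be one of the two antipodal zeros of $x_i$, and put $s_i(\q)=h_\q^{-1}(\omega_i(\q))$.

\emph{The continuous function $s_i$ is nonconstant on every open set.} Otherwise, analyticity makes it constant on the whole ball. For equal masses $f^2(\omega_i)=R_i$, so this would hold for all $\q$. But $\omega_i$ is proportional to $(x_i,x_j,x_k)=(0,q_k,-q_j)$. Its image has $x_j=x_k$ only when $q_j=q_k$, whereas both preimages of $R_i$ have $x_j=x_k$. This is a contradiction. Analyticity also shows that if $s_i$ is nonconstant on a segment, then it is nonconstant on every subsegment.

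Let $M_0>1$ bound all the factors $|2x_i/\sigma|$. Periodic points of $s\mapsto-2s$ are dense, so for some $\q$ the point $\omega_3$ lies on an orbit $O_3$ of some period $t_3$. There $\kappa_3(O_3)=0$, so $|\kappa_3(O_3)|\le M_0^{-2t_3}$ on a smaller ball. Inside that ball, repeat the argument to get an orbit $O_2$ with $|\kappa_2(O_2)|\le M_0^{-2t_2}$ on a still smaller ball. In it choose a short segment $\q(\nu)$ on which $s_1$ is nonconstant.

Use the symbolic coding of $s\mapsto-2s$. For large $\ell$ there is a point $s$, interior to the range of $s_1$ on this segment, of odd period $2\ell+O(1)$, whose orbit closely follows $O_2$ for $\ell$ steps and $O_3$ for $\ell$ steps. Let $O$ be the orbit of $h_{\q(\nu)}(s)$. Its minimal period is odd. On the whole segment, the products defining $\kappa_2$ and $\kappa_3$ are $O(M_0^{-3\ell/2}M_0^{\ell})$. So $|\kappa_2|,|\kappa_3|<1$ for large $\ell$.

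The analytic function $x_1(h_{\q(\nu)}(s))$ takes both signs, so it has a zero where it changes sign. At this parameter $x_1$ vanishes at only one point of $O$, since its two zeros have the same image. Hence $\kappa_1$ changes sign there. On one side we get an interval where $-1<\kappa_1<0$. The clusters of $O$ are distinct, because the only periodic orbits with two equal clusters are the $R_i$, and $\kappa_i(R_i)>1$. This proves iii). On this interval $\log|\kappa_1|/\log\lambda_R$ is analytic and unbounded, which proves iv).

Finally, take a backward orbit of $\rho$ converging to $O$. Only finitely many of its points can be near the zeros of $x_1$. Since $s_1$ is nonconstant on every subsegment, we can shrink the interval so that none of them is a zero. This proves v). \qed

\section{Structure of the iteration with four clusters}\label{sec:four}

Take the masses $((1-\mu)\q(\nu),\mu)$, and represent a configuration by $(\x(\theta),z)$. Its weighted mean is $\mu z$. The iteration is an analytic family $F_{\nu,\mu}$ of maps of the cylinder, defined for bounded $z$ and small $\mu$. The new value of $\theta$ is the configuration of $(\x(\theta)-\mu z\one)^p$.

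For $\mu=0$ the map is the skew product
\[
F(\theta,z)=\Big(f(\theta),\frac{z^p-c(\theta)}{\sigma(\theta)}\Big),\qquad D(\theta,z):=\frac{pz^{p-1}}{\sigma(\theta)},
\]
where $D$ is the derivative in the fiber.

The plan is as follows. At $\mu=0$ we construct a source $B$ and a saddle $A$, together with connections in both directions. Near $B$ the first three splitting factors contract. Near $A$ the fourth one and the determinant contract. For $\mu>0$ the fourth cluster feeds back into $\theta$, and we tune this feedback to cancel the remaining unstable multiplier. We keep $\mu=0$ until Subsection \ref{sec:feedback}.

\subsection{The source}

A backward orbit of $F$ is called \emph{positive} if it takes the positive $p$th root in the fiber at every step.

\begin{lemma}\label{lem:beta}
There is an invariant $C^1$ graph $z=\beta(\theta)\ge\|\x(\theta)\|_\infty$, on which $|f'|\le\vartheta D$. Positive backward orbits that start in a bounded subset of $\{z\ge0\}$ converge to it uniformly.
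\end{lemma}

\begin{proof}
The operator $\zeta\mapsto(\sigma\cdot\zeta\circ f+c)^{1/p}$ contracts $\log\zeta$ by the factor $1/p$, and it preserves the condition $\zeta\ge\|\x\|_\infty$. This gives a continuous $\beta$ and the convergence statement. Lemma \ref{lem:basic} iii) gives $|f'|\le\vartheta D$ whenever $z\ge\|\x\|_\infty$.

The derivative of the transformed function is $(f'/D)\,\zeta'\circ f$ plus a continuous function of $\theta$ and $\zeta\circ f$. Iterating from a large constant, the derivatives therefore converge uniformly as well.
\end{proof}

Fix $\nu_0\in\mathbb I$, with $\nu_0=0$ if $m\ge5$. Lemmas \ref{lem:crit} and \ref{lem:targets} are proved at $\nu_0$. Their conclusions persist, and we then shrink $\mathbb I$ to a compact interval around $\nu_0$.

Over a point of $O$, the fiber map $\Pi$ of $F^T$ is a polynomial with the attracting fixed point $x_1$. On its basin we have the Koenigs function $\psi=\lim_a\kappa_1^{-a}(\Pi^a-x_1)$. It vanishes exactly at the points that land on $x_1$.

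\begin{lemma}\label{lem:crit}
There is $\theta_0\in O$ such that cluster $1$ is in the middle, $0$ lies in the basin of $x_1$, and $\psi(0)\ne0$.
\end{lemma}

\begin{proof}
Start at any point of $O$. The polynomial $\Pi$ is a composition of maps with negative Schwarzian derivative. By Singer's theorem, the real immediate basin of $x_1$ contains a critical point of $\Pi$, at which $\psi'=0$. Let $z_*$ be a zero of $\psi'$ in this interval that is closest to $x_1$. Then $\psi(z_*)\ne0$, by monotonicity.

Since $\psi=\kappa_1^{-a}\psi\circ\Pi^a$, the point $z_*$ is critical for some $\Pi^a$. So its orbit passes through $z=0$ over some $\theta_0\in O$, and it never lands on cluster $1$.

Over $\theta_0$, the whole interval between $0$ and $x_1$ is attracted to cluster $1$, and so is its reflection. Clusters $2$ and $3$ are not, so they have larger moduli than cluster $1$. Lemma \ref{lem:basic} i) finishes the proof.
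\end{proof}

From now on $\psi$ is the Koenigs function over $\theta_0$. It is holomorphic and nonzero on a disc $|z|\le\delta_0$. It is even, so $\psi'(0)=0$.

Put $B=(\theta_0,\beta(\theta_0))$. Its multipliers $\Lambda_B$ in the base and $\lambda_B$ in the fiber satisfy
\[
1<|\Lambda_B|<\lambda_B .
\]
The eigendirection of $\Lambda_B$ is tangent to the graph of $\beta$. Also $\beta(\theta_0)\ne x_1(\theta_0)$, since $\lambda_B\ne\kappa_1$.

\subsection{Steering the fourth cluster}

Let $d=z-x_1(\theta)$ be the offset from cluster $1$. Under $F$ it becomes $D(\theta,x_1(\theta))d+O(d^2)$.

The point $(\rho,x_1(\rho))$ is a repelling fixed point of $F^2$. Let $G$ be the local inverse there. Then $d\circ G/d$ is holomorphic and equals $1/\lambda_R$ at the fixed point. Hence
\[
H=\lim_{b\to\infty}\lambda_R^b\,d\circ G^b
\]
is holomorphic, and $H/d=1$ at the fixed point. Use $(\theta,H)$ as coordinates on a small complex polydisc $\mathbb U=\mathbb D\times\{|H|<h\}$. There
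\[
G(\theta,H)=(g^2(\theta),H/\lambda_R).
\]

Let $\mathbb J$ be the real set attracted to $\rho$ by $g^2$. By Lemma \ref{lem:beta}, positive backward orbits over $g$ take every point of $\mathbb J\times(0,\infty)$ into $\mathbb U$. The relation $H=\lambda_RH\circ G$ thus extends $H$ analytically to that set. The extension vanishes only where $z=x_1$.

\begin{lemma}\label{lem:targets}
There are real points $e_A,e_B\in\mathbb U$, with $H\ne0$, such that:

i) an iterate of $F$ is a local diffeomorphism at $e_A$ and sends it to $(\theta_0,0)$;

ii) an iterate of $F$ is a local diffeomorphism at $e_B$ and sends it to $B$. It maps the level curve of $H$ through $e_B$ to a curve transverse to the graph of $\beta$.
\end{lemma}

\begin{proof}
i) Cluster $1$ is in the middle at $\theta_0$, so it has the second largest modulus in both preimages. It is therefore on top in one of them. Take the positive backward orbit of $(\theta_0,0)$ over that preimage, and continue by $g$. It enters $\mathbb U$. There $H\ne0$, because $x_1(\theta_0)\ne0$.

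ii) It suffices to find such a point in $\mathbb J\times(0,\infty)$ and pull it back by $G$. The condition $H\ne0$ is automatic, since $d\neq0$ at $B$.

Let $m=3$. Then $\mathbb J$ is an arc. The $C^1$ function $H(\theta,\beta(\theta))$ vanishes at $\rho$, and it is nonzero at the iterated preimages of $\theta_0$. So its derivative is nonzero on an open set. That set contains an iterated preimage $\theta$ of $\theta_0$, and $(\theta,\beta(\theta))$ is the required point.

Let $m\ge5$. Then $\mathbb J$ is the sector $x_1>x_2>x_3$, by Subsection \ref{sec:high}. The analytic function $H(\theta,-x_3(\theta))$ vanishes only where $r=1$, so it is nonconstant. Hence its derivative is nonzero at some $\theta_1\in\K\cap\mathbb J$ with $f^k(\theta_1)\in R_3$ and $k\ge1$.

Since $x_3\ne0$ on $\K$, the map $F^k$ is a local diffeomorphism at $(\theta_1,-x_3(\theta_1))$. It sends the curve $z=-x_3$ to the curve $z=x_3$. On $R_3$ the values of $x_3$ form a positive periodic orbit, so $\beta=x_3$ there. As $\beta\ge x_3$ everywhere, these two graphs are tangent on $R_3$.

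The local preimage of the graph of $\beta$ is thus a $C^1$ graph tangent to $z=-x_3$ at $\theta_1$. So it is transverse to the level curves of $H$ near $\theta_1$. Choose its point over a nearby iterated preimage of $\theta_0$ of order at least $k$.
\end{proof}

We next follow an orbit that makes $a$ turns near $O$ and then spends $2b$ steps near $R_1$. The offset is multiplied by about $\kappa_1^a\lambda_R^b$, and this number can be tuned.

Let $g_0$ be the local inverse of $f^T$ at $\theta_0$. By Lemma \ref{lem:base} v), there is a local inverse $\tau$ of some $f^s$ at $\rho$, with $\tau(\rho)$ close to $\theta_0$ and with $x_1\ne0$ along the corresponding orbit. For $\theta\in\mathbb D$ and $|z|\le\delta_0$, define
\[
\theta^{a,b}=g_0^a\,\tau\,g^{2b}(\theta),\qquad
Y_{a,b}(\theta,z)=\lambda_R^b\,H\big(F^{aT+s}(\theta^{a,b},z)\big).
\]
Whenever $|Y_{a,b}|<h$, we have, in the coordinates of $\mathbb U$,
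\begin{equation}\label{eq:transfer}
F^{aT+s+2b}(\theta^{a,b},z)=(\theta,Y_{a,b}(\theta,z)).
\end{equation}

\begin{lemma}\label{lem:gain}
i) As $a,b\to\infty$, uniformly for $\nu\in\mathbb I$ and complex $\theta\in\mathbb D$, $|z|\le\delta_0$,
\[
\theta^{a,b}\to\theta_0,\qquad Y_{a,b}(\theta,z)=\kappa_1^a\lambda_R^b\big(C(\nu)\psi(z)+o(1)\big).
\]
Here $C$ is continuous and nonzero.

ii) In any subinterval of $\mathbb I$ there are $\nu_1,\nu_2$ with the following property. Along a sequence $a,b\to\infty$, with $a$ of any prescribed parity, $|\kappa_1^a\lambda_R^b|$ tends to $\infty$ at $\nu_1$ and to $0$ at $\nu_2$.
\end{lemma}

\begin{proof}
i) Let $d_i$ be the offset after $iT$ steps. Let $k(\theta)$ be the product of $D(\cdot,x_1)$ over $T$ steps, so that $k(\theta_0)=\kappa_1$. For fixed $i$ we have $d_i\to\Pi^i(z)-x_1(\theta_0)$. Once $d_i$ is small,
\[
d_{i+1}=d_i\big(k(g_0^{a-i}\tau g^{2b}\theta)+O(d_i)\big),
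\]
and $d_i$ decays geometrically. The distances $|g_0^j\tau g^{2b}\theta-\theta_0|$ also decay geometrically in $j$. Therefore
\[
\kappa_1^{-a}d_a\longrightarrow\psi(z)\prod_{j\ge1}\frac{k(g_0^j\tau\rho)}{\kappa_1},
\]
and the product converges to a nonzero limit. The next $s$ steps multiply the offset by a nonzero constant times $1+o(1)$. At their end, $H=d(1+o(1))$.

ii) By Lemma \ref{lem:base} iv), we can let $b/a$ tend to a number strictly between two values of $-\log|\kappa_1|/\log\lambda_R$.
\end{proof}

Since $\kappa_1<0$, the parity of $a$ controls the sign of $Y_{a,b}$ at real points.

\subsection{The saddle and its connection to the source}

\begin{lemma}\label{lem:saddle}
i) For some $\nu_A$ interior to $\mathbb I$, there is a point $A=(\theta_A,0)$ of some period $T_A$, with $\theta_A\in\K$ and with the first three clusters distinct. Its multipliers are $0$ and $\Lambda_A$, where $|\Lambda_A|>1$.

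ii) Continue $A$ to nearby $\nu$. Arbitrarily close to $\nu_A$ there is $\nu_*$ at which a forward image of an arc of the unstable curve of $A$ passes through $B$. This image is a graph over $\theta$, transverse to the graph of $\beta$. Its vertical displacement from $B$ changes sign at $\nu_*$.
\end{lemma}

\begin{proof}
i) Write the inverse branch from $(\theta_0,0)$ to $e_A$, in the coordinates of $\mathbb U$, as $(\alpha(\theta),H_0(\theta,z))$. Then $H^\circ=H_0(\theta_0,0)\ne0$ and $\partial_zH_0\ne0$. Work on a small complex polydisc $\mathbb D_0\times\{|z|\le\delta\}$ around $(\theta_0,0)$.

For large $a,b$, the map $\eta(\theta)=\alpha(\theta)^{a,b}$ is a contraction of $\mathbb D_0$. It is an inverse branch of some $f^{T_A}$. Its fixed point $\theta_A$ belongs to $\K$, and it tends to $\theta_0$ as $a,b\to\infty$. By Lemma \ref{lem:gain} and the intermediate value theorem, for suitable arbitrarily large $a,b$ there is $\nu_A$ such that
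\[
Y_{a,b}(\alpha(\theta_A),0)=H_0(\theta_A,0).
\]
By \eqref{eq:transfer}, $A=(\theta_A,0)$ is then periodic. Its fiber multiplier vanishes because $z=0$.

We also need to locate its unstable curve. At $\nu_A$, Lemma \ref{lem:gain} gives
\[
Y_{a,b}(\alpha(\theta),z)=H^\circ\psi(z)/\psi(0)+o(1)=H^\circ+O(\delta^2)+o(1).
\]
Choose $\delta$ small, then $\mathbb D_0$ small, and then $a,b$ large. The equation $H_0(\theta,Z)=Y_{a,b}(\alpha(\theta),z)$ now has a holomorphic solution with $|Z(\theta,z)|\le\delta/2$ on the whole polydisc. This remains true for $\nu$ near $\nu_A$, and
\[
F^{T_A}(\eta(\theta),z)=(\theta,Z(\theta,z)).
\]
By the Schwarz--Pick lemma, $\zeta\mapsto Z(\theta,\zeta(\eta(\theta)))$ is a contraction for the hyperbolic metric of the $z$-disc. Its fixed graph $z=\zeta_\nu(\theta)$ is a piece of the unstable curve of $A$. It is defined on all of $\mathbb D_0$, is analytic in $(\theta,\nu)$, and satisfies $|\zeta_\nu|\le\delta/2$.

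ii) Write $e_B=(\theta_e,H_e)$ in the coordinates of $\mathbb U$. Take new large integers $a,b$, and put
\[
Y(\nu,\theta)=Y_{a,b}\big(\theta,\zeta_\nu(\theta^{a,b})\big)=\kappa_1^a\lambda_R^b\big(C(\nu)\psi(\zeta_\nu(\theta_0))+o(1)\big).
\]
By Lemma \ref{lem:gain} ii), we can make the analytic function $Y(\nu,\theta_e)-H_e$ take both signs in any prescribed small interval around $\nu_A$. Let $\nu_*$ be a zero at which it changes sign.

At this parameter $Y(\nu_*,\theta)=H_e+o(1)$ uniformly on $\mathbb D$. Cauchy's estimate gives $\partial_\theta Y(\nu_*,\theta_e)=o(1)$. By \eqref{eq:transfer}, a forward image of the unstable curve thus passes through $e_B$, almost tangent to the level curve of $H$. Now apply Lemma \ref{lem:targets} ii).
\end{proof}

\subsection{Feedback from the fourth cluster}\label{sec:feedback}

Continue $A$ and $B$ to parameters $(\nu,\mu)$ near $(\nu_A,0)$. Let $\mathbf l_A$ and $\mathbf l_B$ be left eigenvectors of the return derivatives for $\Lambda_A$ and $\lambda_B$. Let $G_B$ be the contracting local inverse of $F^T$ at $B$.

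At $(\nu_A,0)$, consider a positive backward orbit $(\theta_{-t},z_{-t})$ of $A$. In the base it follows $g$ for $k$ steps and then converges to $O$. This is possible by Lemma \ref{lem:base} i). By Lemma \ref{lem:beta}, it converges to the orbit of $B$.

A long initial piece defines a local inverse $G_*$ of some $F^{k_2}$, from a neighborhood of $A$ into the domain of $G_B$. This branch persists for nearby parameters. By Lemma \ref{lem:prod} of the Appendix, for $X$ near $A$,
\begin{equation}\label{eq:B}
\lambda_B^{-L}\,\mathrm DF^{k_2+LT}(G_B^LG_*X)\longrightarrow\mathbf v(X)\,\mathbf l_B^{\mathrm T},\qquad\mathbf v(X)\ne0 .
\end{equation}
The convergence is uniform, also for complex parameters.

\begin{lemma}\label{lem:feedback}
If $k$ is large enough, then $\mathbf l_A^{\mathrm T}\mathbf v(A)\ne0$ for all $\nu$ near $\nu_A$ and all small $\mu>0$.
\end{lemma}

\begin{proof}
At $\mu=0$ the vector $\mathbf v$ is vertical and $\mathbf l_A$ annihilates it. So $\mathbf v(A)$ and $\mathbf l_A$ are multiples of $(S,1)$ and $(1,S^*)$, where $S,S^*$ are analytic in the parameters and vanish at $\mu=0$. It suffices to prove that $\partial_\mu(S+S^*)\ne0$ at $(\nu_A,0)$.

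The upper right entry of $\mathrm DF$ is $\mu\gamma(\theta)+O(\mu^2)$. Here $\gamma$ is the angular velocity of the configuration $(\x-e\one)^p$ at $e=0$. Up to a fixed choice of orientation, its sign is that of $\det[\one,\x^{p-1},\x^p]$. Since $x^p$ is a strictly convex function of the increasing variable $x^{p-1}$,
\begin{equation}\label{eq:sign}
\operatorname{sign}\gamma=\operatorname{sign}\,(x_2-x_1)(x_3-x_1)(x_3-x_2).
\end{equation}

One step of $\mathrm DF$ changes the first-order slope of a nearly vertical vector by $\dot S\mapsto(f'\dot S+\gamma)/D$, where the dot now means $\partial_\mu$. The lower right entry of $\mathrm DF(A)$ vanishes at $(\nu_A,0)$. The left eigenvector equation therefore gives $\dot S^*=\gamma(\theta_A)/f'(\theta_A)$.

Write $f'_{-t}$ and $D_{-t}$ for the values along the backward orbit, with index $0$ at $A$. Since \eqref{eq:B} may be differentiated in $\mu$, we obtain
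\begin{equation}\label{eq:series}
f'_0\,(\dot S+\dot S^*)=\gamma(\theta_A)+\sum_{t\ge1}\gamma(\theta_{-t})\,\frac{f'_0f'_{-1}\cdots f'_{-t+1}}{D_{-1}D_{-2}\cdots D_{-t}} .
\end{equation}
Each step of $g$ reverses the order of the two lower clusters. By \eqref{eq:sign}, $\gamma(\theta_{-t})$ alternates in sign for $0\le t\le k$. As $f'<0$ and $D_{-t}>0$, all terms with $t\le k$ have the sign of $\gamma(\theta_A)\ne0$.

By Lemma \ref{lem:beta}, the terms decay geometrically, uniformly over all choices of the backward orbit in the base. For large $k$ the remaining terms sum to less than $|\gamma(\theta_A)|$ in modulus. So \eqref{eq:series} is nonzero.
\end{proof}

\subsection{The stable orbits}

\begin{proof}[Proof of Proposition \ref{prop}]
\emph{Step 1: the times spent near $A$ and $B$.} At each point consider five factors: the four splitting factors and $\det\mathrm DF$. Multiply each over one turn, which means $T_A$ steps near $A$ or $T$ steps near $B$.

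At $(\nu_A,0)$, the fourth splitting product and the determinant vanish at $A$. The first three splitting products at $B$ have modulus less than some $\bar\kappa<1$. Let $M>1$ strictly bound all ten products. Choose an integer $\ell$ with $M\bar\kappa^\ell<1$, and then $\epsilon>0$ with $\epsilon M^\ell<1$.

Choose neighborhoods of $A$, of $B$ and of $(\nu_A,0)$ on which these bounds hold, with $\epsilon$ bounding the two vanishing products. Make the parameter neighborhood small enough for Lemma \ref{lem:feedback}. Consider a path with $N-O(1)$ turns near $A$, with $\ell N-O(1)$ turns near $B$, and with boundedly many other steps in a compact set. Along it,
\begin{equation}\label{eq:five}
\text{all five products tend to $0$ as }N\to\infty .
\end{equation}

\emph{Step 2: a box of candidates.} Take $\nu_*$ from Lemma \ref{lem:saddle} ii) inside this neighborhood. Parametrize the local unstable curve of $A$ by $\Xi(\xi)$, so that $F^{T_A}\Xi(\xi)=\Xi(\Lambda_A\xi)$. There are $k_1$ and $\xi_*$ such that $\Gamma(\xi)=F^{k_1}\Xi(\xi)$ equals $B$ at $(\xi_*,\nu_*,0)$. Near this point, $\Gamma$ parametrizes a graph $z=\chi_{\nu,\mu}(\theta)$, and $\mathbf l_B^{\mathrm T}\Gamma'(\xi)\ne0$ by transversality.

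Choose a small interval $[\xi_-,\xi_+]$ around $\xi_*$, then a small interval $[\nu_-,\nu_+]$ around $\nu_*$, and then a small $\mu_0>0$. On the box $[\xi_-,\xi_+]\times[\nu_-,\nu_+]\times[0,\mu_0]$ we can arrange that:
\begin{itemize}
\item $\theta(\Gamma)-\theta(B)$ has opposite strict signs on the two $\xi$-faces;
\item $z(B)-\chi_{\nu,\mu}(\theta(B))$ has opposite strict signs on the two $\nu$-faces;
\item $\mathbf l_B^{\mathrm T}\Gamma'\ne0$ throughout.
\end{itemize}
For even $N$ and $L\in\{\ell N,\ell N+1\}$, define on the box
\[
X=\Xi(\Lambda_A^{-N}\xi),\qquad Y=G_B^LG_*X,
\]
\[
E_1=\theta(\Gamma)-\theta(Y),\qquad E_2=z(Y)-\chi_{\nu,\mu}(\theta(Y)).
\]
If $E_1=E_2=0$, then $\Gamma=Y$, and $X$ is periodic:
\[
X\xrightarrow{NT_A}\Xi(\xi)\xrightarrow{k_1}Y\xrightarrow{LT+k_2}X .
\]
As $N\to\infty$, we have $Y\to B$ uniformly. So $E_1$ and $E_2$ have opposite signs on the $\xi$-faces and on the $\nu$-faces, respectively.

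\emph{Step 3: the trace changes sign.} On the whole box put
\[
\mathbf M=\mathrm DF^{LT+k_2}(Y)\;\mathrm DF^{k_1}(\Xi(\xi))\;\mathrm DF^{NT_A}(X),\qquad E_3=\operatorname{tr}\mathbf M .
\]
Normalize $\mathbf l_A^{\mathrm T}\Xi'(0)=1$. By Lemma \ref{lem:prod}, the matrices $\Lambda_A^{-N}\mathrm DF^{NT_A}(X)$ converge. They send $\Xi'(\Lambda_A^{-N}\xi)$ to $\Xi'(\xi)$, so the limit is $\Xi'(\xi)\mathbf l_A^{\mathrm T}$. With \eqref{eq:B} this gives, uniformly,
\[
\Lambda_A^{-N}\lambda_B^{-L}E_3\longrightarrow(\mathbf l_A^{\mathrm T}\mathbf v(A))\,(\mathbf l_B^{\mathrm T}\Gamma'(\xi)).
\]
By Lemma \ref{lem:feedback}, the limit does not vanish on the face $\mu=\mu_0$. Since $N$ is even and $\lambda_B>0$, the sign of $E_3$ on this face is constant for large $N$, and it is the same for both choices of $L$.

On the face $\mu=0$ the matrix $\mathbf M$ is triangular. Its fiber entry is the fourth splitting product, which tends to $0$ by \eqref{eq:five}. Its base entry tends to infinity in modulus. Because $f'<0$, that entry has sign $(-1)^{NT_A+k_1+LT+k_2}$.

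The period $T$ is odd. Hence one of the two choices of $L$ gives $E_3$ opposite signs on the two $\mu$-faces.

\emph{Step 4: conclusion.} By the Poincar\'e--Miranda theorem, $E_1,E_2,E_3$ have a common zero. There $\mu>0$, the point $X$ is periodic, and its return derivative $\mathbf M$ has trace zero. By \eqref{eq:five}, $\det\mathbf M$ and all four splitting multipliers have modulus less than one for large $N$. The eigenvalues of $\mathbf M$ are $\pm\sqrt{-\det\mathbf M}$, so the orbit is stable.

The point $X$ is close to $A$, so its first three clusters are distinct and $G_*X\ne B$. The points $G_B^iG_*X$, $1\le i\le L$, are therefore distinct, and the minimal period is at least $L$. Finally, $\mu_0$ can be arbitrarily small and $\q(\nu)$ can be arbitrarily close to equal masses.
\end{proof}

\section{Future Work}\label{sec:future}

1. What is the least $n$ for which an attracting cycle exists? There is none for $n=3$. For $m=3$ that map is expanding. For $m\ge5$, Subsection \ref{sec:high} shows that every orbit either converges to a frame vector or stays in an expanding Cantor set.

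2. Can a fixed regular simplex tensor have infinitely many attracting cycles, or a chaotic attractor with a basin of positive measure?

3. A large shift makes the power method converge to an eigenvector \cite{KM}, while each of our cycles survives all sufficiently small shifts. What is the least shift that removes all of them?

\section{Appendix}

\begin{lemma}\label{lem:prod}
Let $\mathbf M_\infty$ be a $2\times2$ matrix with eigenvalues $1$ and $\omega$, where $|\omega|<1$. Let $\mathbf l$ be a left eigenvector for $1$. If $\|\mathbf M_i-\mathbf M_\infty\|\le C\varrho^i$ with $\varrho<1$, then $\mathbf M_1\cdots\mathbf M_L\to\mathbf v\mathbf l^{\mathrm T}$ for some $\mathbf v$. If all $\mathbf M_i$ are invertible, then $\mathbf v\ne0$. The convergence is uniform in families satisfying these bounds uniformly.
\end{lemma}

\begin{proof}
Use a norm with $\|\mathbf M_\infty\|=1$. All products are bounded, and
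\[
\mathbf M_{k+1}\cdots\mathbf M_L=\mathbf M_\infty^{L-k}+O(\varrho^k).
\]
So the products converge, and the limit is unchanged by right multiplication by $\mathbf M_\infty$. This gives its form. For large $k$ the limit of the tail product is nonzero, which gives the claim about $\mathbf v$.
\end{proof}

We also used the following classical facts.

\emph{Singer's theorem} \cite{Singer}. Let a real $C^3$ map have negative Schwarzian derivative away from its critical points. If the immediate basin of an attracting fixed point is bounded, then it contains a critical point.

\emph{Poincar\'e--Miranda theorem} \cite{Kulpa}. Let $E_1,E_2,E_3$ be continuous on a three-dimensional box. If each $E_i$ is positive on one of the two faces perpendicular to the $i$th axis and negative on the other, then they have a common zero.

\emph{Expanding circle maps} \cite{KH}. Every map $C^1$-close to $s\mapsto-2s$ is conjugate to it by a homeomorphism $h$ near the identity, which depends continuously on the map. The point $h(s)$ is a limit of compositions of contracting inverse branches. In an analytic family these limits are uniform for nearby complex parameters, so $h(s)$ is analytic in the parameters.

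\emph{Unstable curves.} Let an analytic planar map $R$ fix $A$, with multipliers $|\kappa|<1<|\Lambda|$; the value $\kappa=0$ is allowed. If $\mathbf e$ is an eigenvector for $\Lambda$, then
\[
\Xi(\xi)=\lim_N R^N(A+\Lambda^{-N}\xi\mathbf e)
\]
exists for small $\xi$, since successive differences are $O((1+\epsilon)^N|\Lambda|^{-N})$ for small $\epsilon>0$. It parametrizes the unstable curve, satisfies $R\,\Xi(\xi)=\Xi(\Lambda\xi)$, and is analytic in $\xi$ and in the parameters.

\end{document}
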